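\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\title{\bf Self--tuning PI Passivity--based Control of a Class of Nonlinear Systems with Unknown Storage Function: Application to Port--Hamiltonian Systems and Temperature Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study PI regulation of nonlinear systems with unknown drift, whose $m$ inputs act through a known constant matrix on $m$ measured coordinates. The plant is passive with respect to the desired equilibrium. Its storage function is positive definite and proper, and is the sum of an un--actuated part and a convex actuated part. Aranovskiy, Ortega and Cisneros solved this problem when the actuated part is a weighted sum of \emph{known} functions of one variable. We show that it may be \emph{unknown and non--separable}, provided it is $C^3$ with a positive definite Hessian at the set--point. One polynomial PI controller, with a single self--tuned gain and arbitrary positive scalar parameters, ensures stability, global boundedness and regulation of the measured coordinates for all these plants. Under detectability the whole state converges. We also prove that, already for one input, no finite--dimensional, time--invariant, locally Lipschitz controller gives all these plants a globally asymptotically stable equilibrium point, and we disprove a robustness conjecture of the same authors. Port--Hamiltonian and thermal systems illustrate the results.
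\end{abstract}

\section{INTRODUCTION}
\label{sec1}

A PI controller driven by a passive output is stabilizing for all positive gains. Jayawardhana \emph{et al.} \cite{JAYetal} showed how to exploit this fact at a non--zero operating point, and their construction underlies PI passivity--based control (PI--PBC). Its weak point is that the passive output is a gradient of the storage function. A sensor reads a temperature or a deformation, whereas the passive output is a radiated flux or an elastic force. The law relating the two is often poorly known.

Aranovskiy, Ortega and Cisneros \cite{AOC,AOCj} reduced the knowledge that is needed. Their main result \cite[Proposition 1]{AOC} gives a globally stable PI when the storage function has the form $H_u(x_u)+\sum_i d_i\phi_i(x_i)$, where $x_u$ collects the un--actuated coordinates and the sum runs over the actuated ones. The convex function $H_u$ and the weights $d_i>0$ may be unknown. The convex functions $\phi_i$ must be known exactly, since the controller evaluates their derivatives. That paper leaves two questions open: how to design a provably stable adaptive PI, and whether the nominal PI--PBC with full gain matrices tolerates small errors in the $d_i$.

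In this paper we propose a PI controller with the following features.
\begin{itemize}
\item[F1] It uses only the input matrix and the error in the actuated coordinates. It needs no model, parameterization or growth bound for the drift or the storage function.
\item[F2] The desired operating point is stable. From every initial condition all signals are bounded and the error tends to zero. If the plant is detectable, its whole state converges.
\item[F3] All positive values of its scalar tuning parameters are admissible.
\end{itemize}
These features are obtained for the plants with the properties below.
\begin{itemize}
\item[A1] The input matrix is as in \cite{AOC}: it is known, constant and of full rank, and the $m$ inputs enter only $m$ of the state equations.
\item[A2] The incremental model at the desired equilibrium is passive, with a positive definite and proper storage function.
\item[A3] This function is the sum of an un--actuated part and a convex actuated part, \emph{both unknown}.
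\item[A4] The actuated part is $C^3$ near the set--point and its Hessian at that point is positive definite.
\end{itemize}
Thus the knowledge and the separability required in \cite{AOC} are replaced by A4, a condition at one point. Our statements also allow known functions $\phi_i$ to be used where they are available. Property A4 is not needed for those coordinates, and the result of \cite{AOC} is recovered as a special case.

The design rests on one estimate. If we integrate the measured error instead of the passive output, a cross term is left in the Lyapunov derivative. Convexity and A4 imply that this term is \emph{globally} bounded by a constant times the product of the integrator error and the damping injected by the proportional action. It can therefore be dominated, and the joint estimation of the passive output and the equilibrium input, which is the obstacle identified in \cite[Subsection V-B]{AOC}, is avoided. The domination uses two classical devices: nonlinear damping \cite{KKK} and a gain that grows with the integral of the squared error \cite{WILBYR}. The use of nonlinear PI laws as a substitute for parameter estimation was advocated in \cite{OAB}.

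Two negative results complement the design. First, with one input, every finite--dimensional, time--invariant, locally Lipschitz controller that asymptotically stabilizes a certain linear plant of the class has an unbounded trajectory with another plant of the class. In particular, no PI with fixed gains can replace the self--tuning one. Second, the robustness conjecture of \cite{AOC} fails for a polynomial port--Hamiltonian (pH) system of order four.

PI--PBC has developed considerably since \cite{AOC}; see \cite{BOOK,BORORT}. For power converters and fuel cells, whose model structure is known, there are adaptive versions \cite{HERetal,BELetal} and robustness margins \cite{ZONetal}. The integral action of \cite{FERetal} is independent of the damping, but uses the gradient of the energy. The projected integrator of \cite{VANetal} is driven by the passive output and assumes quadratic storage. Other model--free regulators require internal dynamics that are asymptotically stable \cite{KHAuni}, input--to--state stable \cite{JIAMAR} or bounded--input bounded--output stable \cite{IRS}. Our plants need have none of these properties. Low--gain integral control \cite{SIM} assumes an exponentially stable plant, and the exact gain regions of \cite{ZHA} assume known bounds on the dynamics. An impossibility result for robots under linear PID with scalar gains is given in \cite{ZZG}. We are not aware of an earlier result with features F1--F3 under A1--A4.

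Section \ref{sec2} states the problem and Section \ref{sec3} proves the basic estimate. The main result and its fixed--gain versions are in Section \ref{sec4}, and the negative results are in Section \ref{sec5}. Section \ref{sec6} treats pH and thermal systems, and Section \ref{sec7} concludes.

\medskip
\noindent{\bf Notations} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\lambda_{\min}$ for the least eigenvalue of a symmetric matrix, and $a_+:=\max\{a,0\}$. Gradients are columns and $\col(\cdot)$ stacks its arguments. Given the point $x^*$ and a mapping $F$, we set $F^*:=F(x^*)$, $\tilde F:=F-F^*$ and $\tilde x:=x-x^*$.

\section{PROBLEM FORMULATION}
\label{sec2}

We first describe the control task, then the class of plants, and finally compare this class with the one in \cite{AOC}.

\subsection{Robust PI control problem}

The plant is
\begin{equation}\label{sys}
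\dot x=f(x)+Gu,\qquad x\in\rea^n,\quad u\in\rea^m,\quad n>m,
\end{equation}
where $f$ is locally Lipschitz and unknown.

\begin{assumption}\label{as1}
$G=\begin{bmatrix}0\\ G_2\end{bmatrix}$, where $G_2\in\rea^{m\times m}$ is constant, invertible and known.
\end{assumption}

Accordingly, $x=\col(x_u,x_a)$ with $x_a\in\rea^m$. Only $x_a$ is measured.

\begin{assumption}\label{as2}
The desired point $x^*$ is assignable, that is, $f(x^*)+Gu^*=0$ for some $u^*\in\rea^m$.
\end{assumption}

The designer is given $x_a^*$, but neither $x_u^*$ nor $u^*$. We look for a PI law that makes this operating point stable and, from all initial conditions, keeps the signals bounded and drives $x_a$ to $x_a^*$.

\subsection{Assumptions on the open--loop plant}

\begin{assumption}\label{as3}
There is an unknown $C^1$ function $H(x)=H_u(x_u)+H_a(x_a)$ such that:
\begin{enumerate}[(i)]
\item $Q(x):=-[\nabla H(x)-\nabla H^*]^\top\tilde f(x)\ge0$ for all $x$;
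\item $H_a$ is convex;
\item $U(x):=H(x)-H^*-\tilde x^\top\nabla H^*$ is positive for $x\ne x^*$ and radially unbounded.
\end{enumerate}
\end{assumption}

To cover separable and non--separable functions at once, we split $x_a=\col(x^1,\dots,x^q)$ into known \emph{groups} of coordinates such that $H_a(x_a)=\sum_jH_j(x^j)$. The choice $q=1$ is always possible and requires no information. Define
\[
y_j:=\nabla H_j(x^j)-\nabla H_j^*,\qquad y:=\col(y_j).
\]
In general this signal is not available. The controller is driven instead by the signal $\psi:=\col(\psi_j)$ specified next.

\begin{assumption}\label{as4}
Each group is of one of the following types, with an unknown matrix $P_j=P_j^\top>0$.
\begin{enumerate}[(a)]
\item $y_j=P_j\tilde x^j+O(|\tilde x^j|^2)$ as $\tilde x^j\to0$. In this case we set $\psi_j:=\tilde x^j$.
\item $y_j=P_j\psi_j(x^j)$ for all $x^j$, with a known, locally Lipschitz mapping $\psi_j$.
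\end{enumerate}
\end{assumption}

We call the plant \emph{detectable} if $x(t)\to x^*$ for every bounded solution of \eqref{sys} on $[0,\infty)$, with constant input, along which $Q\equiv0$ and $x_a\equiv x_a^*$.

\subsection{Discussion}

\begin{itemize}
\item[R1] The case of main interest is $q=1$ with type (a), so that $\psi=x_a-x_a^*$. By Taylor's theorem, (a) holds if $H_a$ is $C^3$ near $x_a^*$ and $\nabla^2H_a(x_a^*)>0$. This is A4.

\item[R2] If $H_a$ is $C^3$ and strictly convex, A4 holds on an open dense set of points $x_a^*\in\rea^m$. Indeed, $\nabla H_a$ is injective, hence an open mapping. By Sard's theorem its Jacobian cannot be singular on a nonempty open set.

\item[R3] The setting of \cite{AOC} is $q=m$ with all groups of type (b), $\psi_j=\widetilde{\phi_j'}$ and $P_j=d_j$. That paper also assumes that $H_u$ is convex and that $H$ is a Lyapunov function for an open--loop equilibrium at the origin. We use neither property. Assumption \ref{as3}(iii) is not listed in \cite{AOC}, but the Lyapunov argument given there relies on it. It holds whenever $H$ is strictly convex, because a convex function with a unique minimizer is radially unbounded.

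\item[R4] The function $U(x_u^*,\cdot)$ is convex, has gradient $y$, and is minimized only at $x_a^*$. Hence $y=0$ if and only if $x_a=x_a^*$. Since a PI produces a constant input when its error vanishes, the detectability hypothesis of \cite[Proposition 1(iii)]{AOC} implies ours.
\end{itemize}

\section{PRELIMINARY LEMMATA}
\label{sec3}

Assumptions \ref{as1}--\ref{as4} are in force in this section. The first lemma is due to \cite{JAYetal}.

\begin{lemma}\label{lem1}
Along the solutions of \eqref{sys}, $\dot U=-Q+y^\top G_2(u-u^*)$.
\end{lemma}
\begin{proof}
We have $\dot x=\tilde f(x)+G(u-u^*)$, $\nabla U=\nabla H-\nabla H^*$ and $\nabla U^\top G=y^\top G_2$.
\end{proof}

Let $P$ be the block diagonal matrix with blocks $P_j$, and define
\[
r:=y-P\psi,\qquad \sigma:=y^\top\psi .
\]
Here $r$ is the part of $y$ that is not linear in the available signal, and $\sigma$ is the power extracted by a unit proportional action. The next lemma bounds the first by the second, however fast or slowly $H_a$ grows.

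\begin{lemma}\label{lem2}
We have $y_j^\top\psi_j\ge0$ for every $j$. There is a constant $L\ge0$ and, for each $\epsilon>0$, a constant $c_\epsilon\ge0$ such that, for all $x_a\in\rea^m$,
\begin{align}
|r|&\le L\sigma,\label{l1}\\
|r|&\le\epsilon\sigma+c_\epsilon|\psi|^2,\label{l2}\\
\lambda_{\min}(P)|\psi|^2&\le(1+L|\psi|)\sigma.\label{l3}
\end{align}
If all groups are of type (b), we can take $L=0$.
\end{lemma}
\begin{proof}
Inequality \eqref{l3} follows from \eqref{l1} and the identity $\psi^\top P\psi=\sigma-\psi^\top r$. The other claims can be proved group by group and then added. For a group of type (b) they hold because $y_j-P_j\psi_j=0$ and $y_j^\top\psi_j=\psi_j^\top P_j\psi_j$.

Consider a group of type (a). Write $\xi=\tilde x^j=\psi_j$, and let $y,r,\sigma,P$ refer to this group only. The function
\[
B(\xi):=H_j(x^j)-H_j^*-\xi^\top\nabla H_j^*
\]
is convex and nonnegative, and $y=\nabla B(\xi)$. By (a) there are $\delta,c,\mu>0$ such that
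\[
|r|\le c|\xi|^2\quad\text{and}\quad\sigma\ge\mu|\xi|^2\qquad\text{for }|\xi|\le\delta .
\]
This proves the claims on that ball.

Now let $|\xi|\ge\delta$. The quotient $\sigma/|\xi|$ is the radial derivative of $B$, so it is nondecreasing along each ray from the origin. Therefore
\begin{equation}\label{ray}
\sigma\ge\mu\delta|\xi|.
\end{equation}
Next we use a classical estimate from the theory of monotone operators \cite{BRE}. Fix $\rho>0$ and let $b_\rho:=\max_{|\eta|=\rho}B(\eta)$. For $|\eta|=\rho$, convexity gives
\[
y^\top\eta\le y^\top\xi+B(\eta)-B(\xi)\le\sigma+b_\rho .
\]
Maximizing over $\eta$ we get $|y|\le(\sigma+b_\rho)/\rho$. Since $|\xi|\ge\delta$, it follows that
\[
|r|\le\frac{\sigma}{\rho}+\Big(\frac{b_\rho}{\rho\delta}+\|P\|\Big)|\xi| .
\]
Taking $\rho=1$ and using \eqref{ray} yields \eqref{l1}. Taking $\rho=1/\epsilon$ and using $|\xi|\le|\xi|^2/\delta$ yields \eqref{l2}.
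\end{proof}

\section{THE SELF--TUNING PI--PBC}
\label{sec4}

The controller has states $z\in\rea^m$ and $\kappa\in[0,\infty)$, and is given by
\begin{equation}\label{pi}
\begin{aligned}
u&=-kK_P\psi+z, &\qquad k&:=1+\beta|z|^2+\kappa,\\
\dot z&=-K_I\psi, & \dot\kappa&=\alpha|\psi|^2 .
\end{aligned}
\end{equation}
As in \cite{AOC}, we take
\begin{equation}\label{gains}
K_P=G_2^{-1}\Gamma_P,\qquad K_I=G_2^{-1}\Gamma_I .
\end{equation}
We call $\Gamma_P$ and $\Gamma_I$ \emph{admissible} if each is diagonal and positive definite, with equal entries within each group. For $q=1$ they are arbitrary positive multiples of the identity, and for $q=m$ they are arbitrary positive diagonal matrices. We write $\gamma:=\lambda_{\min}(\Gamma_P)$. Our main result is the following.

\begin{proposition}\label{pro1}
Let the system \eqref{sys} satisfy Assumptions \ref{as1}--\ref{as4}, and close the loop with \eqref{pi}, \eqref{gains}. The following holds for all admissible $\Gamma_P,\Gamma_I$ and all $\alpha,\beta>0$.
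\begin{enumerate}[(i)]
\item Every solution exists and is bounded on $[0,\infty)$, and $\kappa(t)$ has a finite limit. Each equilibrium $(x,z,\kappa)=(x^*,u^*,\kappa_0)$, $\kappa_0\ge0$, is Lyapunov stable.
\item Along every solution, $x_a(t)\to x_a^*$ and $Q(x(t))\to0$.
\item If the plant is detectable, then $(x(t),z(t))\to(x^*,u^*)$ along every solution.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: energy balance.} With $\zeta:=G_2(z-u^*)$ the controller reads
\[
G_2(u-u^*)=-k\Gamma_P\psi+\zeta,\qquad\dot\zeta=-\Gamma_I\psi .
\]
The matrix $\Lambda:=P\Gamma_I^{-1}$ is symmetric and positive definite, because $\Gamma_I$ is admissible. Following the idea of \cite{AOC} of weighting the integrator with the unknown matrix, let
\begin{equation}\label{w}
W(x,z):=U(x)+\tfrac12\zeta^\top\Lambda\zeta .
\end{equation}
This function is positive definite about $(x^*,u^*)$ and radially unbounded. Since $y_j^\top\psi_j\ge0$ for every $j$, we have $y^\top\Gamma_P\psi\ge\gamma\sigma$. Lemma \ref{lem1} then gives
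\begin{equation}\label{dotw}
\dot W=-Q-k\,y^\top\Gamma_P\psi+r^\top\zeta\le-Q-\gamma k\sigma+|r||\zeta| .
\end{equation}
In particular, by \eqref{l1},
\begin{equation}\label{dotw1}
\dot W\le-Q-(\gamma k-L|\zeta|)\sigma .
\end{equation}

\emph{Step 2: domination of the cross term.} Since $z=u^*+G_2^{-1}\zeta$, there is $Z>0$ such that $L|\zeta|\le\gamma\beta|z|^2$ whenever $|\zeta|\ge Z$. Set
\[
\epsilon:=\frac{\gamma}{2Z},\qquad c_0:=Zc_\epsilon,\qquad\bar\kappa:=1+\frac{LZ}{\gamma}.
\]
We claim that, on the whole state space,
\begin{equation}\label{dom}
|r||\zeta|\le\gamma\big(\tfrac12+\beta|z|^2+\kappa\big)\sigma+c_0(\bar\kappa-\kappa)_+|\psi|^2 .
\end{equation}
All terms on the right are nonnegative, and there are three cases.
\begin{itemize}
\item If $|\zeta|\ge Z$, then \eqref{l1} gives $|r||\zeta|\le\gamma\beta|z|^2\sigma$.
\item If $|\zeta|<Z$ and $\kappa\ge\bar\kappa-1$, then \eqref{l1} gives $|r||\zeta|\le LZ\sigma\le\gamma\kappa\sigma$.
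\item If $|\zeta|<Z$ and $\kappa<\bar\kappa-1$, then $(\bar\kappa-\kappa)_+>1$, and \eqref{l2} gives $|r||\zeta|\le\frac\gamma2\sigma+c_0|\psi|^2$.
\end{itemize}
This proves \eqref{dom}. By \eqref{dotw} and \eqref{dom}, the $C^1$ function
\[
V:=W+\frac{c_0}{2\alpha}(\bar\kappa-\kappa)_+^2
\]
satisfies
\begin{equation}\label{dotv}
\dot V\le-Q-\tfrac{\gamma}{2}\sigma\le0 .
\end{equation}

\emph{Step 3: boundedness and stability.} On the maximal interval of existence, \eqref{dotv} shows that $(x,z)$ is bounded and $\int\sigma\,dt\le2V(0)/\gamma$. Then $\psi$ is bounded, and \eqref{l3} shows that $\int|\psi|^2dt$ is finite. Hence $\kappa$ is bounded and the solution exists for all $t\ge0$. Being nondecreasing, $\kappa$ has a finite limit $\kappa_\infty$.

Choose $W_0>0$ such that $L|\zeta|\le\gamma/2$ on the compact set $\{W\le W_0\}$. There \eqref{dotw1} and $k\ge1$ give $\dot W\le-\gamma\sigma/2$, while \eqref{l3} gives $|\psi|^2\le C\sigma$ for some constant $C$. Thus $W(0)<W_0$ implies
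\[
W(t)\le W(0),\qquad0\le\kappa(t)-\kappa(0)\le\frac{2\alpha C}{\gamma}W(0)\qquad\text{for all }t\ge0 .
\]
This completes the proof of (i).

\emph{Step 4: convergence.} The $\omega$--limit set $\Omega$ of a solution is nonempty, compact and invariant. By \eqref{dotv} and LaSalle's principle \cite{KHA}, $Q=\sigma=0$ on $\Omega$. Then $\psi=0$ by \eqref{l3} and $r=0$ by \eqref{l1}. Hence $y=0$ and, by R4, $x_a=x_a^*$ on $\Omega$. This proves (ii).

Along a solution contained in $\Omega$ the input $u=z$ is a constant $\bar u$. If the plant is detectable, the plant state of that solution tends to $x^*$. Then $f(x^*)+G\bar u=0$, so $\bar u=u^*$. The closed set $\Omega$ therefore contains $(x^*,u^*,\kappa_\infty)$. A solution that accumulates at a stable equilibrium converges to it, which proves (iii).
\end{proof}

The quantities $P$, $L$, $Z$, $c_0$ and $\bar\kappa$ appear only in the proof. Unknown actuator gains are also covered. If the true input block is $\Theta G_2$, with $\Theta$ an unknown admissible matrix, then \eqref{gains} holds for that block with the admissible gains $\Theta\Gamma_P$ and $\Theta\Gamma_I$.

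When bounds on the plant are available, the self--tuning can be switched off.

\begin{proposition}\label{pro2}
Let Assumptions \ref{as1}--\ref{as4} hold, let $L$ satisfy \eqref{l1}, and use \eqref{pi}, \eqref{gains} with admissible gains, $\alpha=0$ and $\kappa\equiv0$. Consider either of the following cases.
\begin{enumerate}[(i)]
\item $\beta>0$, $\gamma>\gamma_0:=L\big(|G_2u^*|+\|G_2\|/(2\sqrt\beta)\big)$, and $\mathcal D:=\rea^{n+m}$.
\item $\beta=0$ and $\mathcal D:=\{(x,z):2L^2W(x,z)<\gamma^2\lambda_{\min}(\Lambda)\}$, with $W$ given by \eqref{w}.
\end{enumerate}
Then $(x^*,u^*)$ is stable, and every solution starting in $\mathcal D$ is bounded and satisfies $x_a\to x_a^*$ and $Q\to0$. If the plant is detectable, $(x^*,u^*)$ is asymptotically stable and attracts all of $\mathcal D$.
\end{proposition}
\begin{proof}
Inequality \eqref{dotw1} remains valid. In case (i) we have $k\ge1$ and $k\ge2\sqrt\beta|z|$. Hence $L|\zeta|\le\gamma_0k$ and $\dot W\le-Q-(\gamma-\gamma_0)\sigma$. In case (ii) we have $k=1$, and on $\mathcal D$
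\[
L^2|\zeta|^2\le2L^2W/\lambda_{\min}(\Lambda)<\gamma^2 .
\]
Hence $W$ does not increase along a solution starting in $\mathcal D$, and along it $\dot W\le-Q-c\sigma$ for some $c>0$. In both cases stability and boundedness follow, and Step 4 above applies with $W$ in place of $V$.
\end{proof}

Case (ii) has two consequences. If all groups are of type (b), then $L=0$ and $\mathcal D$ is the whole space for all admissible gains. In view of R3, this is Proposition 1 of \cite{AOC}. If all groups are of type (a), the controller is the ordinary \emph{linear} PI acting on $x_a-x_a^*$. Since $W$ does not depend on $\Gamma_P$, this PI is locally stabilizing for all admissible gains, and $\mathcal D$ contains any given compact set once $\gamma$ is large enough.

\section{ADDITIONAL REMARKS ON THE PI--PBC}
\label{sec5}

We now show that the self--tuned gain cannot be replaced by a fixed one, and we settle the conjecture of \cite{AOC} on robustness by continuity.

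\subsection{Necessity of adaptation}

The closed loop of Proposition \ref{pro1} has a half--line of equilibria, because $\kappa$ does not return to a preset value. One may ask whether another controller could give every plant of the class a globally asymptotically stable equilibrium point. The answer is negative, already for $m=1$, $G_2=1$ and $x_a^*=1$.

\begin{proposition}\label{pro3}
Consider a controller
\begin{equation}\label{gen}
\dot\eta=a(\eta,x_a),\qquad u=b(\eta,x_a),
\end{equation}
with finite--dimensional state $\eta$ and locally Lipschitz $a$ and $b$. Suppose that its interconnection with the scalar plant $\dot x_a=-x_a+u$ has a locally asymptotically stable equilibrium $(1,\eta^*)$. Then there is a smooth plant with $n=4$, $m=1$, $G_2=1$ and $x_a^*=1$ such that:
\begin{enumerate}[(i)]
\item Assumptions \ref{as1}--\ref{as3} and \ref{as4}(a) hold, with $H$ smooth and strongly convex, and $Q(x)>0$ for $x\ne x^*$;
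\item $H$ is positive definite and $\nabla H^\top f\le0$, as required in \cite{AOC};
\item its interconnection with \eqref{gen} has an unbounded solution.
\end{enumerate}
\end{proposition}

The plant will imitate the linear one under a small periodic disturbance, and store the energy it receives in a hidden state. This use of a storage element is borrowed from the energy tanks of robotics \cite{DUISTR}.

\begin{proof}
\emph{Step 1: a periodic disturbance.} Let $\xi:=x_a-1$ and $X:=\col(\xi,\eta-\eta^*)$, and consider \eqref{gen} with
\begin{equation}\label{forced}
\dot x_a=-x_a-d(t)+u .
\end{equation}
We construct constants $t_p,\tau,c>0$, a smooth $t_p$--periodic function $d$ with values in $[0,\frac18]$, and a solution on $[0,\infty)$ such that
\begin{equation}\label{dips}
|\xi|\le\tfrac14\ \text{ at all times,}\qquad\xi\le-c\ \text{ on an interval of length $\tau$ in each period.}
\end{equation}

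By asymptotic stability there is $\rho\in(0,\frac14)$ such that the unforced solutions with $|X(0)|\le\rho$ satisfy $|X|\le\frac14$ and tend to zero uniformly. Let $\ell$ be a Lipschitz constant of the unforced vector field on the unit ball. Choose $t_1>0$ with $\ell t_1e^{\ell t_1}<1$ and $t_1e^{\ell t_1}<\rho$. Let $d$ be a smooth, non--zero pulse with values in $[0,\frac18]$ and compact support in $(0,t_1)$, and let $\bar d>0$ be its integral. By Gronwall's inequality, the forced solution with $X(0)=0$ satisfies
\[
|X(t)|\le\bar d\,e^{\ell t_1}<\rho/8\ \text{ on }[0,t_1],\qquad
\xi(t_1)\le-\bar d+\ell t_1\bar d\,e^{\ell t_1}<0 .
\]
By continuous dependence there are $\rho_0,c>0$ and $\tau\in(0,t_1)$ such that every forced solution with $|X(0)|\le\rho_0$ has $|X|\le\rho$ on $[0,t_1]$ and $\xi\le-c$ on $[t_1-\tau,t_1]$. Choose $t_p>t_1$ so that the unforced flow maps the ball $|X|\le\rho$ into the ball $|X|\le\rho_0$ in time $t_p-t_1$, and repeat the pulse with period $t_p$. By induction on the periods, the solution with $X(0)=0$ satisfies \eqref{dips}.

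\emph{Step 2: the plant.} Let $x_u=\col(w,s)\in\rea^2\times\rea$, $x^*=\col(0,0,0,1)$, $u^*=2$ and
\[
J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
For a parameter $\lambda\ge3$, define $H:=\frac12|x_u|^2+\phi(x_a)$ by
\[
\phi(0)=0,\qquad\phi'(x_a)=x_a+e^\lambda-e^{\lambda(1-x_a)} .
\]
Then $\phi'(0)=0$ and $\phi''>1$, so $H$ is positive definite and strongly convex. Moreover, $\phi'(1)=e^\lambda$ and $y=x_a-e^{-\lambda\xi}$. The vector field $f^0:=\col(-x_u,-2e^{-\lambda}\phi'(x_a))$ satisfies $f^0(x^*)+2G=0$ and
\begin{equation}\label{f0}
\nabla H^\top f^0\le0,\qquad\nabla U^\top(f^0+2G)=-|x_u|^2-2e^{-\lambda}y^2 .
\end{equation}
On the open set $\mathcal N:=\{|\xi|<\frac38,\ w\ne0,\ s>0\}$, which does not contain $x^*$, define the smooth mappings
\[
F:=-x_a-d\Big(\frac{t_p\arg w}{2\pi}\Big),\qquad
f^1:=\col\Big(\frac{2\pi}{t_p}Jw,\ -\frac{1+y(F+2)}{s},\ F\Big).
\]
On $\mathcal N$ we have $-\frac32<F<-\frac58$ and $-y\le e^{3\lambda/8}$. Since $\lambda\ge3$, it follows that
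\begin{equation}\label{f1}
\nabla H^\top f^1=-1-2y+e^\lambda F\le-1+2e^{3\lambda/8}-\tfrac58e^\lambda<0,\qquad
\nabla U^\top(f^1+2G)=-1 .
\end{equation}
Let $\chi:\rea^4\to[0,1]$ be smooth, supported in $\mathcal N$, and equal to one on the closed set $\mathcal C:=\{|\xi|\le\frac14,\ |w|=1,\ s\ge1\}$. Put $f:=(1-\chi)f^0+\chi f^1$. By \eqref{f0} and \eqref{f1}, $\nabla H^\top f\le0$ and
\[
Q=(1-\chi)\big(|x_u|^2+2e^{-\lambda}y^2\big)+\chi .
\]
This proves (i) and (ii).

\emph{Step 3: an unbounded solution.} Take the solution $(x_a,\eta)$ of Step 1, which does not depend on $\lambda$, and let $w(t)=\col(\cos(2\pi t/t_p),\sin(2\pi t/t_p))$. Define $E(t)$ by $E(0)=1+3t_p$ and
\[
\dot E=-1-y(F+2)=-1+(e^{-\lambda\xi}-x_a)(F+2).
\]
Since $\frac12<F+2<\frac{11}8$ and $x_a\le\frac54$, we have $\dot E\ge\frac12e^{-\lambda\xi}-3$. Fix $\lambda\ge3$ so large that $\frac\tau2e^{\lambda c}\ge3t_p+1$. By \eqref{dips}, $E$ gains at least one over each period, and it loses at most $3t_p$ within a period. Hence $E\ge1$ and $E\to\infty$.

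With $s:=\sqrt{2E}$, the curve $\col(w,s,x_a)$ stays in $\mathcal C$, where $f=f^1$. The equation for $x_a$ is then \eqref{forced}, and the equations for $w$ and $s$ hold by construction. Together with $\eta$, this curve is an unbounded closed--loop solution.
\end{proof}

The linear plant, augmented with $\dot x_u=-x_u$, also has properties (i) and (ii). Hence no single controller \eqref{gen} achieves global asymptotic stability of a point for all plants with these properties. This rules out every fixed--gain PI of the form \eqref{gen}, linear or not, so the gain restrictions in Proposition \ref{pro2} cannot be dropped. It also rules out adding a leakage $-\epsilon\kappa$ to $\dot\kappa$ in \eqref{pi}, since that makes the equilibrium with the linear plant exponentially stable.

\subsection{Failure of robustness based on continuity}

Consider the setting of R3, with $D:=\diag\{d_i\}$. The nominal PI--PBC is stable for all positive definite, possibly non--diagonal, gains $K_P$ and $K_I$. It is conjectured in \cite[Subsection V-C]{AOC} that its approximation
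\begin{equation}\label{d0}
u=-K_PG_2^\top D_0\psi+z,\qquad\dot z=-K_IG_2^\top D_0\psi
\end{equation}
remains stable when the diagonal matrix $D_0$ is close enough to $D$.

For a counterexample, take $x_u,x_a\in\rea^2$, a unit vector $\mathbf e\in\rea^2$, the matrix $J$ above, and the pH system
\begin{equation}\label{cex}
\dot x=\begin{bmatrix}J&-I\\ I&-I\end{bmatrix}\nabla H+\begin{bmatrix}0\\ I\end{bmatrix}u,\qquad
H=\tfrac14|x_u-\mathbf e|^4+\mathbf e^\top x_u-\tfrac14+\tfrac12|x_a|^2 .
\end{equation}
The function $H$ is strictly convex and vanishes at the origin together with its gradient. Also $\nabla H^\top f=-|x_a|^2$. Let $x^*=\col(\mathbf e,J\mathbf e)$ and $u^*=J\mathbf e-\mathbf e$. With $w:=\tilde x_u$, $\xi:=\tilde x_a$ and $g(w):=|w|^2w$, the system becomes
\begin{equation}\label{cex1}
\dot w=Jg(w)-\xi,\qquad\dot\xi=g(w)-\xi+u-u^*,
\end{equation}
and $Q=|\xi|^2$. The assumptions of \cite{AOC} and Assumptions \ref{as1}--\ref{as4} all hold, with $D=I$ and $\psi=\xi$.

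The plant is also detectable. If $\xi\equiv0$ and $u$ is constant, then $g(w)$ is constant. Since $g$ is injective, $w$ is constant, and so $Jg(w)=0$, that is, $w=0$.

\begin{proposition}\label{pro4}
Close the loop of \eqref{cex} with $u=-K\xi+z$, $\dot z=-M\xi$, where $K,M\in\rea^{2\times2}$. If
\[
A:=\begin{bmatrix}-I-K&I\\-M&0\end{bmatrix}
\]
is Hurwitz and $M_{12}>M_{21}$, then $(x^*,u^*)$ is unstable.

Consequently, for all symmetric positive definite $K_P$ and $K_I$, with $K_I$ not diagonal, there are diagonal matrices $D_0$ arbitrarily close to $D$ for which \eqref{d0} makes $(x^*,u^*)$ unstable.
\end{proposition}
\begin{proof}
We have $\det M=\det A>0$. Write $N:=M^{-1}=N_s+\nu J$ with $N_s$ symmetric, so that
\[
\nu=\frac{M_{12}-M_{21}}{2\det M}>0 .
\]
With $\tilde z:=z-u^*$, $p:=w-N\tilde z$ and $v:=\col(\xi,\tilde z)$, the closed loop is
\[
\dot p=g_1(p,v):=Jg(p+N\tilde z),\qquad\dot v=Av+g_2(p,v),\quad g_2(p,v):=\col(g(p+N\tilde z),0).
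\]
We use the center manifold theorem in the following form \cite[Theorems 8.1 and 8.3]{KHA}. Suppose that $A$ is Hurwitz and that $g_1,g_2$ are smooth and vanish at the origin with their Jacobians. Then there is a locally invariant $C^1$ manifold $v=h(p)$ through the origin. If a $C^1$ mapping $h_0$ vanishes at the origin with its Jacobian $h_0'$, and
\[
h_0'(p)g_1(p,h_0(p))-Ah_0(p)-g_2(p,h_0(p))=O(|p|^5),
\]
then $h-h_0=O(|p|^5)$.

The mapping $h_0:=\col(0,-g(p))$ meets this condition. Indeed, the first term is $O(|p|^5)$, while $Ah_0=\col(-g(p),0)$ and $g_2(p,h_0)=\col(g(p),0)+O(|p|^5)$. On the manifold we therefore have $\tilde z=-g(p)+O(|p|^5)$ and
\[
\dot p=J\big[g(p)-g'(p)Ng(p)\big]+O(|p|^7),\qquad g'(p)=|p|^2I+2pp^\top .
\]
Let $Y(p):=\frac14|p|^4-\frac12g(p)^\top N_sg(p)$, whose gradient is $g-g'N_sg$. Since $g'Jg=|p|^4Jp$ and $J^2=-I$, we obtain
\[
\dot p=J\nabla Y+\nu|p|^4p+O(|p|^7),\qquad\text{and hence}\qquad\dot Y=\nu|p|^8+O(|p|^{10}).
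\]
Both $Y$ and $\dot Y$ are positive on a small punctured closed ball about $p=0$. Every solution on the manifold that starts in this punctured ball must leave it, which proves instability.

For \eqref{d0} we have $K=K_PD_0$ and $M=K_ID_0$. When $D_0=I$, the matrix $A$ is that of the damped oscillator $\ddot\xi+(I+K_P)\dot\xi+K_I\xi=0$, so it is Hurwitz. It stays Hurwitz for $D_0=\diag\{1,1+\delta\}$ with $|\delta|$ small. Finally, $M_{12}-M_{21}=\delta(K_I)_{12}$, which is positive for one sign of $\delta$.
\end{proof}

The example exploits the zero eigenvalues of the linearization. When the nominal linearization is Hurwitz, local stability does persist under small errors. The example also shows why $G_2$ is assumed known. If a linear PI with scalar gains is designed for $G_2=I$ and the true block is $I-\epsilon J$, then Proposition \ref{pro4}, applied to the input $G_2u$, gives instability for all small $\epsilon>0$.

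Note finally that \eqref{cex1} is covered by Proposition \ref{pro1}(iii) although it is not minimum phase. With $\xi\equiv0$ the norm $|w|$ is constant, and the arbitrarily small signal $\xi=-\epsilon w/|w|$ makes it grow without bound.

\section{EXAMPLES}
\label{sec6}

We revisit the two applications of \cite{AOC}, now with unknown constitutive laws. Assumptions \ref{as1} and \ref{as2} are imposed in both.

\subsection{Port--Hamiltonian systems with unknown energy}

\begin{proposition}\label{pro5}
Consider $\dot x=(\mathcal J-\mathcal R)\nabla H(x)+Gu$ under Assumptions \ref{as1} and \ref{as2}, with constant matrices $\mathcal J=-\mathcal J^\top$ and $\mathcal R=\mathcal R^\top\ge0$. Let $H=H_u(x_u)+H_a(x_a)$, where $H_u$ is $C^2$ and strictly convex, $H_a$ is $C^3$ and convex, and $\nabla^2H_a(x_a^*)>0$. Then Propositions \ref{pro1} and \ref{pro2} apply with $q=1$ and $\psi=x_a-x_a^*$. If $\mathcal R>0$, the plant is detectable.
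\end{proposition}
\begin{proof}
We have $\tilde f=(\mathcal J-\mathcal R)\nabla U$, so $Q=\nabla U^\top\mathcal R\nabla U\ge0$. The convex function $U$ has a strict local minimum at $x^*$, which gives Assumption \ref{as3}(iii). Assumption \ref{as4}(a) follows from R1. If $\mathcal R>0$, then $Q=0$ implies $\nabla U=0$, that is, $x=x^*$.
\end{proof}

The controller of Proposition \ref{pro1} is independent of $\mathcal J$, $\mathcal R$, $H$ and $n$.

\subsection{Temperature regulation with unknown radiation law}

The rapid thermal processes of \cite{AOC} are described by
\begin{equation}\label{tsys}
\dot T=A_1\Psi(T)+A_2T+E+Gu,\qquad\Psi(T)=\col(\Psi_i(T_i)),
\end{equation}
with unknown constant $A_1$, $A_2$ and $E$. The controller in \cite{AOC} relies on the law $\Psi_i(T_i)=T_i^4$. We let the $\Psi_i$ be unknown, which allows for emissivities that vary with temperature. We take them to be defined on all of $\rea$ and study \eqref{tsys} on $\rea^n$. Sign constraints on $T$ and $u$ are not addressed.

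\begin{assumption}\label{as5}
There is $\Pi=\diag\{\pi_i\}>0$ such that $\Pi A_1+A_1^\top\Pi=:-2S<0$. The matrix $A_2$ is diagonal with nonpositive entries. Each $\Psi_i$ is $C^2$ and strictly increasing, and $\Psi_i'(T_i^*)>0$ for the actuated coordinates.
\end{assumption}

The conditions on $A_1$ and $A_2$ are those of \cite[Assumption 4]{AOC}. Indeed, the inequality $A_2^\top\Pi\diag\{T_i^3\}+\diag\{T_i^3\}\Pi A_2\le0$ imposed there for $T\in\rea^n_{\ge0}$, evaluated at the coordinate vectors, forces $A_2$ to have the stated form.

\begin{proposition}\label{pro6}
Let \eqref{tsys} satisfy Assumptions \ref{as1}, \ref{as2} and \ref{as5}. Use \eqref{pi}, \eqref{gains} with $\psi=T_a-T_a^*$, any positive diagonal $\Gamma_P,\Gamma_I$ and any $\alpha,\beta>0$. Then the equilibria $(T^*,u^*,\kappa_0)$, $\kappa_0\ge0$, are stable, all solutions are bounded, and $(T,z)\to(T^*,u^*)$.

If the actuated coordinates have $\Psi_i(T_i)=\varepsilon_iT_i|T_i|^3$, with $\varepsilon_i>0$ and $T_i^*\ge T_{\min}>0$, then Proposition \ref{pro2} applies with $L=4/T_{\min}$.
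\end{proposition}
\begin{proof}
The function $H(T):=\sum_i\pi_i\int_0^{T_i}\Psi_i(\theta)\,d\theta$ is strictly convex, and
\[
Q=\tilde\Psi^\top S\tilde\Psi-\tilde\Psi^\top\Pi A_2\tilde T\ge\tilde\Psi^\top S\tilde\Psi>0\qquad\text{for }T\ne T^* .
\]
Thus Assumption \ref{as3} holds and the plant is detectable. Each actuated coordinate is a group of type (a), with $P_i=\pi_i\Psi_i'(T_i^*)$. The first claim follows from Proposition \ref{pro1}.

For the second claim, let $\theta:=T_i/T_i^*\ne1$. Then
\[
T_i^*\,\frac{y_i-P_i\psi_i}{y_i\psi_i}=\frac1{\theta-1}-\frac4{\theta|\theta|^3-1}=
\begin{cases}
\dfrac{\theta^2+2\theta+3}{\theta^3+\theta^2+\theta+1},&\theta\ge0,\\[3mm]
\dfrac4{1+\theta^4}-\dfrac1{1+|\theta|},&\theta<0 .
\end{cases}
\]
Both expressions have modulus at most $4$. Adding over the actuated coordinates gives \eqref{l1} with $L=4/T_{\min}$.
\end{proof}

For the quartic law, then, the fixed--gain controller of Proposition \ref{pro2}(i) can be tuned from $G_2$, the set--points and an upper bound on the steady--state heating power $|u^*|$.

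\section{CONCLUDING REMARKS}
\label{sec7}

The robust PI--PBC of \cite{AOC} needs the actuated part of the storage function to be separable and known up to positive weights. Under Assumptions \ref{as1}--\ref{as3}, both requirements can be dropped when this part is $C^3$ with a positive definite Hessian at the set--point. A linear PI then regulates semiglobally. Adding the term $\beta|z|^2$ to the proportional gain makes the result global above an explicit threshold, and one self--tuned scalar removes the threshold. By Proposition \ref{pro3}, no single controller of the form \eqref{gen} can give all these plants a globally asymptotically stable equilibrium point.

Three questions remain open. We do not know whether the condition at the set--point can be removed when the storage function is unknown. We have kept the hypothesis of \cite{AOC} on the zero rows of the input matrix. Finally, persistent measurement noise can make $\kappa$ drift, and Proposition \ref{pro3} shows that the usual remedy of leakage cannot preserve global boundedness on the whole class.

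\end{document}
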